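# Tight Bounds for Adaptive Statistical Learning with Differential Privacy on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

On independent samples, a statistical query chosen by an $\epsilon$-differentially private algorithm has expected generalization error $O(\epsilon)$. Zhao (WPES 2017) used Bayesian differential privacy to carry such guarantees over to correlated samples. For a reversible Markov chain with spectral gap $g$ and least stationary probability $\rho$, that analysis reaches error $\tau$ at a privacy level of order $g\tau/\ln(1/(\rho\tau))$.

We determine how far this can be improved. For $g\le 1/2$, and for sample sizes between the mixing time and $\rho^{-1/2}/g$, the necessary and sufficient level is of order
$$\frac{g\tau}{\min\{\sqrt{\ln(1/\rho)},\,1/\tau\}}.$$
The lower bound comes from a private algorithm that overfits a random walk on a high-girth expander. It can reach error of order $\sqrt\epsilon$ even when the gap is arbitrarily close to 1. Under $(\epsilon,\delta)$-differential privacy, the error rises to a constant once the mixing time exceeds about $\ln(1/\delta)/\epsilon$. Finally, for every individual chain with a constant gap, and for queries that may depend on a record's position, we determine the error up to a factor $\epsilon^{-o(1)}$ and an additive $\epsilon^{1-o(1)}$. The governing quantity is how well a Markov quilt predicts a sum over the records it encloses.

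## 1 Introduction

An analyst who consults a holdout set repeatedly will choose later queries in the light of earlier answers. The queries then depend on the holdout set, and their empirical values may be far from their true values. Dwork *et al.* [6, 7] showed that *differential privacy* [8] prevents this. For i.i.d. samples, a statistical query selected by an $(\epsilon,\delta)$-differentially private algorithm has expected error $O(\epsilon+\delta)$, which is optimal [2]. Such a statement is called a *transfer theorem*. It is useful because it applies to every private algorithm, however that algorithm works.

Many datasets are not i.i.d., and the basic model for sequential data is a Markov chain. Zhao [22] approached transfer theorems for correlated samples through *Bayesian differential privacy* [21] and *Markov quilts* [20]. For a reversible chain with spectral gap $g$ and least stationary probability $\rho$, the analysis in [22, Lemma 4 and the proof of Theorem 2] obtains error $\tau$ from a privacy level
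$$\epsilon\asymp\frac{g\tau}{\ln(1/(\rho\tau))}.\tag{1}$$
No lower bound accompanies (1). A fixed query concentrates on such a chain as it would on about $gn$ independent samples, whatever the value of $\rho$ [9, 13]. One might therefore expect $\epsilon\asymp g\tau$ to be enough.

We show that it is not. Let $T$ be the bound on the mixing time given by $g$ and $\rho$, so that $T\asymp\ln(1/\rho)/g$ for $g\le1/2$. The worst-case error of an $\epsilon$-differentially private algorithm is
$$\Theta\Big(\min\big\{1,\ \sqrt{\epsilon/g},\ \epsilon\sqrt{T/g}\big\}\Big).$$
For small $\epsilon$, the price of correlation is thus the geometric mean of the mixing time $T$ and the relaxation time $1/g$. In (1), the term $\ln(1/\tau)$ can be removed and $\ln(1/\rho)$ can be replaced by $\min\{\sqrt{\ln(1/\rho)},1/\tau\}$. Nothing more can be gained. We also treat approximate differential privacy, and we give nearly matching bounds for each individual chain.

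The idea of the lower bound is as follows. On a graph without short cycles, two positions of a random walk determine most of the walk between them. A stretch of $t$ steps is therefore witnessed by $t$ disjoint pairs of records, and a private algorithm can respond to it with strength $\epsilon t$ rather than $\epsilon$. The stretch visits about $gt$ vertices. Biasing the majority of $gt$ random labels by $\epsilon t$ biases each label by about $\epsilon\sqrt{t/g}$. This works until $t$ reaches the order of $T$ or of $1/\epsilon$.

Section 2 fixes notation and Section 3 states the results. Section 4 and the Appendix contain the proofs. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Adaptive Statistical Learning

The database is $X=(X_1,\dots,X_n)$. Each record lies in a finite set $\mathcal X$ and has distribution $\pi$. A *statistical query* is a function $f:\mathcal X\to[0,1]$. Its true value is $\pi(f)=\sum_v\pi(v)f(v)$, and its error on a database $x$ is
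$$\mathrm{err}(f,x)=\frac1n\sum_{i=1}^n\big(f(x_i)-\pi(f)\big).$$
An *indexed query* is a tuple $(f_1,\dots,f_n)$ of such functions, with $f_i$ used in the $i$th term.

We study mechanisms $Y$ that read the database and output a query. An adaptive analyst, together with a private algorithm that answers the earlier queries, is such a mechanism. We assume finite output ranges. This loses nothing, since rounding the query to a fine grid preserves privacy and changes its error by arbitrarily little.

### 2.2 Differential Privacy and Bayesian Differential Privacy

A mechanism $Y$ is $(\epsilon,\delta)$-*differentially private* (DP) if
$$\mathbb P[Y(x)\in\mathcal Y]\le e^\epsilon\,\mathbb P[Y(x')\in\mathcal Y]+\delta$$
for all sets $\mathcal Y$ and all $x,x'\in\mathcal X^n$ that differ in one record. We write $\epsilon$-DP when $\delta=0$. By *group privacy*, databases that differ in $s$ records satisfy the same inequality with parameters $\epsilon s$ and $\delta(e^{\epsilon s}-1)/\epsilon$.

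The mechanism is $\epsilon$-*Bayesian differentially private* [21] if
$$\mathbb P[Y\in\mathcal Y\mid x_i,x_S]\le e^\epsilon\,\mathbb P[Y\in\mathcal Y\mid x_i',x_S]$$
for every $i$, every index set $S\not\ni i$, and all values. Here the unspecified records are drawn from their conditional distribution.

### 2.3 Markov Chains and Markov Quilts

All chains are stationary, and we extend them to all integer times when convenient. The *spectral gap* of a transition matrix $P$ is one minus its operator norm on the mean-zero functions in $L^2(\pi)$. For reversible chains this agrees with the definition in [22].

For $g\in(0,1)$, let $\mathcal C(g,\rho)$ be the class of reversible chains with gap at least $g$ and $\min_v\pi(v)\ge\rho$. Put
$$T=\left\lceil\frac{\ln(1/\rho)}{\ln(1/(1-g))}\right\rceil,\qquad\text{so that}\quad(1-g)^T\le\rho .$$
We use the standard bounds
$$\left|\frac{P^s(v,w)}{\pi(w)}-1\right|\le\frac{(1-g)^s}{\sqrt{\pi(v)\pi(w)}},\qquad \|P^s(v,\cdot)-\pi\|_{\rm TV}\le\frac{(1-g)^s}{2\sqrt{\pi(v)}}.\tag{2}$$

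A pair $\{X_i,X_j\}$ is a *Markov quilt* for the records between positions $i$ and $j$: given the pair, those records are independent of all others.

The best possible transfer theorem for $\mathcal C(g,\rho)$ is described by
$$G(\epsilon,\delta)=\sup\ \mathbb E\big[\mathrm{err}(Y(X),X)\big].$$
The supremum is over chains in $\mathcal C(g,\rho)$ and $(\epsilon,\delta)$-DP mechanisms that output a statistical query. We suppress the dependence on $n$, $g$ and $\rho$.

## 3 The Results

Our main lower bound is attained by Algorithm 1, an exponential mechanism [15], run on a lazy random walk on a Ramanujan graph of large girth. We set $\mathrm{sgn}(0)=0$.

> **Algorithm 1.** A private algorithm that overfits a random walk.
>
> **Require:** A connected graph on a vertex set $V$, with a fixed shortest path between every two vertices; a database $x\in V^n$; a privacy level $\epsilon$; an integer $t\ge1$ with $4t\le n$ and $\epsilon t\le1$.
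>
> **Ensure:** A statistical query.
>
> 1. Let $m=\lfloor n/(4t)\rfloor$ and $o_j=4t(j-1)$. For $1\le j\le m$, *block* $j$ consists of the positions $o_j+1,\dots,o_j+3t$.
> 2. For $1\le j\le m$ and $1\le a\le t$, let $\Gamma_{j,a}$ be the vertex set of the shortest path from $x_{o_j+a}$ to $x_{o_j+a+2t}$.
> 3. For $q\in\{-1,1\}^V$, let $u_j(q)=\sum_{a=1}^t\mathrm{sgn}\big(\sum_{v\in\Gamma_{j,a}}q_v\big)$.
> 4. Draw $q$ with probability proportional to $w(q)=\prod_{j=1}^m\big(1+\tfrac\epsilon8u_j(q)\big)$.
> 5. **Output** the query $f(v)=(1+q_v)/2$.

Below, $c$ and $\rho_0$ are sufficiently small positive absolute constants, and
$$b=\min\big\{1,\ \sqrt{\epsilon/g},\ \epsilon\sqrt{T/g}\big\}.$$
The lower bounds concern sample sizes
$$T\le n\le\rho^{-1/2}/g.\tag{3}$$
Some upper limit is needed, because for $n\gg1/(g\rho)$ the whole empirical distribution is close to $\pi$.

**Theorem 1.** *Let $g\in(0,1)$, $0<\rho\le\rho_0$ and $\epsilon>0$.*

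*(a) If (3) holds, then $G(\epsilon,0)\ge cb$.*

*(b) For every $n$, we have $G(\epsilon,0)\le3b$. Moreover, for every chain in $\mathcal C(g,\rho)$, every $\epsilon$-DP mechanism $Y$ and every $\beta\in(0,1)$,*
$$\mathbb P\left[|\mathrm{err}(Y(X),X)|>3b+\sqrt{\frac{2\ln(2/\beta)}{gn}}\right]\le\beta.$$

The proof is in Section 4.2. Part (a) is the main contribution. Part (b) combines the method of [6] with known concentration arguments for Markov chains.

The lower bound does not come from rare events. If $gnb^2\ge1$, then (b) gives $\mathbb E[\mathrm{err}^2]=O(b^2)$. By Cauchy–Schwarz, the error in (a) is then $\Omega(b)$ with probability $\Omega(1)$.

Theorem 1 has the following consequences.

- **The optimal privacy level.** Under (3), for $\tau<c$, the largest $\epsilon$ that guarantees expected error $\tau$ is of order $\epsilon_\tau=\max\{g\tau^2,\tau\sqrt{g/T}\}$. For $g\le1/2$ this has the order stated in the abstract.
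- **A discontinuity at independence.** Fix $g<1$, however close to 1, and let $1/T\le\epsilon\le g$. The worst-case error is then of order $\sqrt\epsilon$. At $g=1$ the samples are independent and the error is $O(\epsilon)$.
- **Holdout reuse.** The holdout algorithm of [6, 22], with budget $B$ and noise rate $\sigma$, is $O(B/(\sigma n))$-DP. Suppose the training set is independent of the holdout set. Then each adaptive query has error at most $\tau$ in absolute value, with probability $1-\beta$, once $n$ exceeds a constant times
$$\frac{\ln(2/\beta)}{g\tau^2}+\frac{B}{\sigma\epsilon_\tau}.$$
In the range (3), no argument that uses only this privacy level can improve the second term. Arguments that use other properties of a particular algorithm may do better.

The route through Bayesian differential privacy cannot reach $\epsilon_\tau$. It asks for Bayesian leakage $O(\tau)$, and the remark at the end of Section 4.2 shows that this forces $\epsilon=O(\tau/T)$ on our example.

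For approximate differential privacy, define
$$\psi(s)=\min\{1,\ \delta(e^{\epsilon s}-1)/\epsilon\}.$$

**Theorem 2.** *Let $g\in(0,1)$, $0<\rho\le\rho_0$, $1/n\le\epsilon\le1$ and $0\le\delta\le1$. If (3) holds, then*
$$c\,\big(b+\psi(cT)\big)\ \le\ G(\epsilon,\delta)\ \le\ 36\,b+4\,\psi(5T).$$

The proof is in Section 4.3. Suppose $0<\delta\le\epsilon^3$. Then the error is $\Theta(b)$ as long as $\epsilon T\le\frac1{15}\ln(1/\delta)$, and it is $\Omega(1)$ once $\epsilon T\ge\frac1c\ln(2/\delta)$. Taking $T=n$ shows that no spectral gap $g<1$, on its own, makes approximate differential privacy prevent overfitting. This holds even when $\delta=e^{-\Omega(\epsilon n)}$.

Our last result concerns individual chains. The analysis in [22] measures a quilt by the max-influence of one record on it. We measure instead how well the quilt predicts a sum:
$$\Phi(\ell)=\max_{f_1,\dots,f_\ell:\mathcal X\to[0,1]}\ \mathbb E\left|\,\mathbb E\Big[\sum_{i=1}^\ell\big(f_i(X_i)-\pi(f_i)\big)\ \Big|\ X_{1-\ell},X_{2\ell}\Big]\right|,\qquad \Phi^*=\max_{1\le\ell\le1/\epsilon}\Phi(\ell).$$

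**Theorem 3.** *For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. Consider any stationary chain with gap at least $g$, reversible or not. Let $0<\epsilon\le g/2$ and $n\ge3/\epsilon$. Let $G_P(\epsilon)$ be the supremum of the expected error on this chain over $\epsilon$-DP mechanisms that output an indexed query. Then*
$$\frac{\epsilon\,\Phi^*}{24}\ \le\ G_P(\epsilon)\ \le\ C_\alpha\Big(\frac g\epsilon\Big)^{\alpha}\,\epsilon\,\Big(\Phi^*+\frac1g\Big).$$

The proof is in the Appendix. Neither bound involves $\rho$. For chains with gap bounded below and $\Phi^*=\epsilon^{-s+o(1)}$ with $s\ge0$, the error is $\epsilon^{1-s+o(1)}$. Voting among disjoint pairs of records, as in Algorithm 1, is therefore a nearly optimal attack on every such chain. The upper bound covers statistical queries as a special case, while the lower bound uses the indices.

## 4 Proofs

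### 4.1 Useful Lemmas

We use two published results.

**Lemma 1** (from [9, Theorem 2.1 of the arXiv version]). *Consider a stationary chain with gap at least $g$ and functions $f_i:\mathcal X\to[0,1]$. The sum $S=\sum_{i=1}^s(f_i(X_i)-\pi(f_i))$ satisfies $\mathbb Ee^{\theta S}\le e^{\theta^2s/(4g)}$ for all real $\theta$. Hence $\mathbb P[S>z]$ and $\mathbb P[S<-z]$ are at most $e^{-gz^2/s}$ for $z\ge0$.*

**Lemma 2** (Morgenstern [16]). *Let $D\ge2$ be a power of two and let $k\ge2$ be even. There is a connected, non-bipartite, $(D+1)$-regular graph with $N=D^{3k}-D^k$ vertices and girth at least $\frac23\log_DN$, whose adjacency eigenvalues other than $D+1$ have absolute value at most $2\sqrt D$.*

**The chain.** Given $g$ and $\rho$, let

- $p=\min\{2g,1\}$;
- $D$ be the least power of two that is at least $\max\{64,4/(1-g)^2\}$;
- $k$ be the largest even integer with $D^{3k}\le1/\rho$.

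We use this construction only when $pT$ is large, which will force $k$ to be large. Let $W$ be the transition matrix of the simple random walk on the graph of Lemma 2, and let $P=(1-p)I+pW$. At each step, this chain *moves* to a uniform neighbor with probability $p$ and otherwise stays where it is.

The chain is reversible, and its stationary distribution is uniform with $1/N\ge\rho$. If $g\le1/2$, its gap is at least $3p/4\ge g$. If $g>1/2$, its gap is at least $1-2/\sqrt D\ge g$. So it belongs to $\mathcal C(g,\rho)$. The girth of the graph is at least $k$.

Define the blocks and the sets $\Gamma_{j,a}$ as in Lines 1–2 of Algorithm 1, and write $r=pt$. Let $A_j$ be the set of vertices visited in block $j$, and let $M_j$ be the number of moves within that block. Call block $j$ *good* if

1. $M_{j'}<k/2$ for every block $j'$;
2. $|A_j|\le100r$;
3. $A_j\cap A_{j'}=\emptyset$ for every $j'\ne j$.

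**Lemma 3.** *For a sufficiently small absolute constant $c_0>0$ and a sufficiently large absolute constant $r_0$, the following statements hold whenever (3) holds and $r_0/p\le t\le c_0T$.*

*(a) We have $pn\le2N^{2/3}$, $r_0\le r\le\ln N$ and $m\ge n/(8t)$. Every ball of radius $100r$ has at most $N^{1/6}$ vertices.*

*(b) Each block is good with probability at least $0.9$. If some block is good, then $\Gamma_{j,a}\subseteq A_j$ for all $j$ and $a$.*

*(c) Fix $j$, $a$ and a position $i$ in the middle third of block $j$. Each of the events $\{j\text{ is good and }X_i\in\Gamma_{j,a}\}$ and $\{j\text{ is good and }|\Gamma_{j,a}|\ge r\}$ has probability at least $3/4$.*

By (a) we have $N\ge e^{r_0}$, so $N$ may be assumed larger than any given absolute constant.

*Proof.* (a) By the choice of $k$, $\log_D(1/\rho)<3k+6$. If $g\le1/2$, then $D=64$ and $pT\le2\ln(1/\rho)+1$. If $g>1/2$, then $D\le(1-g)^{-6}$ and $pT\le6\log_D(1/\rho)+1$. In both cases $pT\le25k+51$.

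Since $pT\ge r_0/c_0$, it follows that $k$ is large and $pT\le30k$. Hence
$$r\le30c_0k\le\ln N,\qquad N\ge D^{3k-1}\ge\rho^{-3/4}.$$
Now (3) gives $pn\le2\rho^{-1/2}\le2N^{2/3}$. It also gives $n\ge4t$, so $m\ge n/(8t)$. A ball of radius $100r$ has at most $D^{200r}\le D^{6000c_0k}\le N^{1/6}$ vertices.

(b) We bound the failure probability of each condition.

*Condition 1.* If $p=1$, then $M_j\le3r<k/2$ always. Otherwise $D=64$, and $M_j$ is binomial with mean at most $3r$. Thus
$$\mathbb P[M_j\ge k/2]\le(6er/k)^{k/2}\le(500c_0)^{k/2}\le64^{-4k}$$
for small $c_0$. There are at most $pn\le N\le64^{3k}$ blocks, so the condition fails with probability at most $64^{-k}\le0.03$.

*Condition 2.* We have $\mathbb E|A_j|\le1+\mathbb EM_j\le4r$, so this condition fails with probability at most $0.04$.

*Condition 3.* Condition on the walk up to the last position $i_0$ of block $j$. A later block can meet $A_j$ only in two ways. Either $X_{i_0+t}\in A_j$, or for some $s\ge t$ the step from $i_0+s$ to $i_0+s+1\le n$ is a move into $A_j$.

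By (2) and $g\ge p/2$, every entry of $P^s$ is at most $1/N+(1-p/2)^s$. The same holds for $P^sW$, since $W$ is doubly stochastic. The conditional probability of meeting $A_j$ is therefore at most
$$|A_j|\Big(\frac{1+pn}N+(1-p/2)^t+p\sum_{s\ge t}(1-p/2)^s\Big)\le|A_j|\Big(\frac{1+pn}N+3e^{-r/2}\Big).$$
Reversibility gives the same bound for earlier blocks. So the condition fails with probability at most $8r\big((1+pn)/N+3e^{-r/2}\big)$. By (a), this is at most $0.03$ for large $r_0$.

For the second statement, lift the walk to the $(D+1)$-regular covering tree. The tree geodesic between the lifts of $X_{o_j+a}$ and $X_{o_j+a+2t}$ has at most $M_j$ edges and lies on the lifted walk. It projects to a non-backtracking path in the graph. Two distinct non-backtracking paths with the same endpoints have total length at least the girth. If $M_j<k/2$, the projection is therefore the unique shortest path, and its vertex set $\Gamma_{j,a}$ lies in $A_j$.

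(c) Root the tree at the lift of $X_i$. By reversibility, the walks forward and backward from time $i$ are independent lazy walks on the tree. Each of the two endpoints is either the root or lies in a uniformly random branch. They lie in the same branch with probability at most $1/65$, and otherwise the geodesic contains the root. Together with (b), this proves the first claim.

For the second claim, a move in the tree increases the distance from the starting point with probability at least $64/65$. The length of the geodesic thus dominates a sum of $2t$ independent variables, each with mean $63p/65$ and variance at most $p$. By Chebyshev's inequality, this sum is at least $r$ with probability at least $0.9$. Now apply (b) again. ∎

### 4.2 Proof of Theorem 1

**Algorithm 1 is $\epsilon$-DP.** Since $\epsilon t\le1$, each factor of $w$ lies in $[7/8,9/8]$. Changing one sign term changes one factor by at most $\epsilon/4$, and so changes $\ln w$ by at most $2\epsilon/7$. Each record appears in at most one pair $(j,a)$. After normalization, the privacy loss is at most $4\epsilon/7$.

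**The error of Algorithm 1.** Assume the hypotheses of Lemma 3 and $\epsilon t\le1$. Let $\mu_v=\mathbb E[q_v\mid X]$. Then
$$2\,\mathbb E[\mathrm{err}]=\frac1n\,\mathbb E\sum_{i=1}^n\mu_{X_i}-\frac1N\,\mathbb E\sum_{v\in V}\mu_v.\tag{4}$$

Let $d_v$ be the number of sets $\Gamma_{j,a}$ that contain $v$. Changing $q_v$ from $-1$ to $1$ raises $\ln w$ by an amount in $[0,2\epsilon d_v/7]$. Given the other labels, the mean of $q_v$ is the hyperbolic tangent of half this amount. Hence, for every database,
$$0\le\mu_v\le\epsilon d_v.$$
The distance between the endpoints of a pair is at most the number of moves between them, so $\mathbb E\sum_vd_v\le mt(1+2r)\le nr$. By Lemma 3(a), the second term of (4) is at most
$$\frac{\epsilon nr}N=\frac{\epsilon t}{\sqrt r}\cdot\frac{pn\sqrt r}N\le\frac{\epsilon t}{\sqrt r}\cdot\frac{2\sqrt{\ln N}}{N^{1/3}}.\tag{5}$$

Now suppose block $j$ is good. The $j$th factor of $w$ depends only on labels in $A_j$, and no other factor depends on those labels. Since $u_j$ is an odd function of $q$, the labels in $A_j$ have density exactly $1+\frac\epsilon8u_j$ with respect to uniform signs.

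For $s$ uniform signs with sum $Z$, symmetry and Khintchine's inequality give
$$\mathbb E[q_1\,\mathrm{sgn}(Z)]=\frac{\mathbb E|Z|}s\ge\frac1{\sqrt{3s}}.$$
Since $|\Gamma_{j,a}|\le100r$, every $v\in A_j$ satisfies
$$\mu_v\ge\frac{\epsilon}{8\sqrt{300r}}\,\big|\{a:v\in\Gamma_{j,a}\}\big|.$$

Apply this to the middle thirds of the good blocks, and use $\mu_v\ge0$ at all other positions. By Lemma 3(c), the first term of (4) is at least
$$\frac mn\cdot\frac{3t^2}4\cdot\frac\epsilon{8\sqrt{300r}}\ge\frac{\epsilon t}{1500\sqrt r}.$$
Combining this with (5), for large $N$ we obtain
$$\mathbb E[\mathrm{err}]\ge\frac{\epsilon t}{4000\sqrt r}=\frac\epsilon{4000}\sqrt{\frac tp}.\tag{6}$$

**Proof of (a).** First suppose $pT\ge2r_0/c_0$. Set
$$\epsilon'=\min\{\epsilon,\ p/(2r_0)\},\qquad t=\big\lfloor\min\{c_0T,\ 1/\epsilon'\}\big\rfloor.$$
The minimum inside the floor is at least $2r_0/p$, so $t$ is at least half of it and satisfies the hypotheses of Lemma 3. Run Algorithm 1 at level $\epsilon'$. By (6), its expected error is
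$$\Omega\Big(\min\big\{\epsilon'\sqrt{T/p},\ \sqrt{\epsilon'/p}\big\}\Big).$$
If $\epsilon'=\epsilon$, this is $\Omega(b)$ because $p\le2g$. Otherwise it is $\Omega(1)$.

Now suppose $pT<2r_0/c_0$. For $g\le1/2$ we have $pT\ge\ln(1/\rho)$. Choosing $\rho_0\le e^{-2r_0/c_0}$ therefore forces $g>1/2$ in this case. Then $T=O(1)$ and $b=O(\min\{1,\epsilon\})$.

Take i.i.d. uniform records on $\lfloor1/\rho\rfloor\ge2n$ states, and let $\eta=\min\{1,\epsilon\}/4$. Choose the values $f(v)\in\{0,1\}$ independently, with mean $(1+\eta)/2$ if $v$ occurs in the database and mean $1/2$ otherwise. Changing one record affects at most two values, each with privacy loss at most $2\eta$. This mechanism is $\epsilon$-DP, and its expected error is at least $\eta/4$.

**Proof of (b).** Fix an output $y$ of positive probability, and let
$$u(x)=\ln\frac{\mathbb P[Y(x)=y]}{\mathbb P[Y(X)=y]}.$$
The conditional law of $X$ given $Y=y$ has density $e^u$ with respect to the law of $X$. Changing one record changes $u$ by at most $\epsilon$. Since $\mathbb Ee^u=1$, we have $\mathbb Eu\le0$, $u\le\epsilon n$ and $\mathbb Ee^{2u}\le e^{\epsilon n}$.

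For a second bound, reveal $X$ in consecutive segments of length $T'=\min\{T,n\}$. There are at most $2n/T'$ segments. By (2), any two rows of $P^T$ are within total variation distance $1/2$.

Take two histories that differ only in the current segment. Their continuations can be coupled so that they meet at the end of each further $T$ steps with conditional probability at least $1/2$, and agree afterwards. The expected number of differing records is then at most $3T'$. So, given the past, each increment of the Doob martingale of $u$ lies in an interval of length $3\epsilon T'$. Hoeffding's lemma gives $\mathbb Ee^{2u}\le e^{9\epsilon^2nT}$.

Let $\kappa=\min\{\epsilon n,9\epsilon^2nT\}$ and $S=n\cdot\mathrm{err}(y,X)$. By Cauchy–Schwarz and Lemma 1,
$$\mathbb E[e^{\theta S}\mid Y=y]=\mathbb Ee^{u+\theta S}\le\exp\Big(\frac\kappa2+\frac{\theta^2n}{2g}\Big).$$
Optimizing over $\theta$ in Jensen's inequality and in Markov's inequality gives
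$$\mathbb E[S/n\mid Y=y]\le\sqrt{\frac\kappa{gn}},\qquad\mathbb P[|S|>n\tau\mid Y=y]\le2e^{(\kappa-gn\tau^2)/2}.$$
Since $|S|\le n$ and $\min\{1,\sqrt{\kappa/(gn)}\}\le3b$, both claims follow by averaging over $y$. ∎

**Remark.** Take $t$ as in Lemma 3 with $\epsilon t\le1$, and fix a vertex $v_0$. Output the bit 1 with probability
$$\tfrac12+\tfrac\epsilon4\,\big|\{i\le t:\mathrm{dist}(x_i,v_0)\le100r\}\big|.$$
This mechanism is $\epsilon$-DP. Given $X_1=v_0$, the count has mean at least $0.99t$. Its unconditional mean is at most $tN^{-1/6}$, so the same bound holds given some other value of $X_1$. The Bayesian leakage about $X_1$ is thus $\Omega(\epsilon t)$. With $t$ chosen as in the proof of (a), this is $\Omega(\min\{1,\epsilon T\})$.

### 4.3 Proof of Theorem 2

**Lower bound.** By Theorem 1(a), it suffices to attain error $\Omega(\psi(cT))$.

If $pT<2r_0/c_0$, then $T=O(1)$ and $\psi(cT)=O(\delta)$. Use the i.i.d. records from Section 4.2. Output the indicator of the sample with probability $\delta$, and the zero function otherwise. This mechanism is $(0,\delta)$-DP and has expected error at least $\delta/2$.

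Otherwise use the chain of Lemma 3 with $t=\lfloor c_0T\rfloor$. Put $s^*=\lceil t/400\rceil$ and
$$\phi(s)=\min\left\{\frac12,\ \frac\delta2\cdot\frac{e^{\epsilon\min\{s,s^*\}/2}-1}{e^{\epsilon/2}-1}\right\},\qquad\phi^*=\phi(s^*)\ge\tfrac12\psi(t/800).$$
The mechanism combines min-wise hashing [3] with private partition selection [4]:

1. Order $V$ uniformly at random.
2. Let each pair $(j,a)$ vote for the first vertex of $\Gamma_{j,a}$ in this order.
3. Release each vertex independently with probability $\phi(s)$, where $s$ is its number of votes.
4. Output the indicator $f$ of the set of vertices within distance $100r$ of a released vertex.

*Privacy.* The function $\phi$ is nondecreasing and satisfies $\phi(s+1)\le e^{\epsilon/2}\phi(s)+\delta/2$. Since $\phi\le1/2$, this also gives $1-\phi(s)\le e^{\epsilon/2}(1-\phi(s+1))+\delta/2$. Changing one record changes at most two vote counts, each by one. By composition, the mechanism is $(\epsilon,\delta)$-DP.

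*Empirical value.* Let $v_j$ be the first vertex of $A_j$, and let $F_j$ be the fraction of the sets $\Gamma_{j,a}$, $1\le a\le t$, that contain it. Given $X$, the vertex $v_j$ is uniform on $A_j$. By Lemma 3(c),
$$\mathbb E\big[F_j\,\mathbf 1\{j\text{ is good}\}\big]\ge\frac34\cdot\frac r{100r}=\frac3{400}.$$
So with probability at least $1/200$, block $j$ is good and $F_j\ge1/400$.

On this event, every $\Gamma_{j,a}$ that contains $v_j$ votes for it, because $\Gamma_{j,a}\subseteq A_j$. Hence $v_j$ is released with probability $\phi^*$. If it is released, then $f=1$ on all of $A_j$, which is connected and has at most $100r$ vertices. The blocks cover at least $3n/8$ positions, so the expected empirical value of $f$ is at least $3\phi^*/1600$.

*True value.* As $a$ increases, the endpoints of $\Gamma_{j,a}$ change only when the walk moves. Block $j$ therefore votes for at most $1+M_j$ distinct vertices. Since $\phi(0)=0$ and $\phi\le\phi^*$, the expected number of released vertices is at most $4rm\phi^*\le pn\phi^*$. By Lemma 3(a), $\mathbb E\,\pi(f)\le2N^{-1/6}\phi^*$.

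For large $N$, the expected error is thus at least $\phi^*/1000$. Since $t\ge c_0T/2$, the lower bound follows.

**Upper bound.** Let $I=\{i_1,\dots,i_2\}$ be an interval of at most $T$ positions, and consider the quilt $\{X_{i_1-2T},X_{i_2+2T}\}$. Given that the quilt equals $(v,w)$, the law of $X_I$ has density
$$\frac{P^{2T}(v,x_{i_1})}{\pi(x_{i_1})}\cdot\frac{P^{2T}(x_{i_2},w)}{\pi(w)}\cdot\frac{\pi(w)}{P^{4T+i_2-i_1}(v,w)}$$
with respect to its unconditional law. By (2), this density lies in $[e^{-4\rho},e^{4\rho}]$. Also $gT\ge1/2$, so (3) gives $\epsilon T\ge T/n\ge\sqrt\rho/2\ge4\rho$.

Let $f=Y(X)$. Let $f'$ be the output when the records strictly inside the quilt, at most $5T$ of them, are replaced by a fixed state. Let $X'$ be an independent copy of the chain, and define
$$S=\sum_{i\in I}\big(f(X_i)-\pi(f)\big),\qquad S'=\sum_{i\in I}\big(f'(X_i')-\pi(f')\big).$$

Group privacy compares $(f,X_I)$ with $(f',X_I)$. Given the quilt, $f'$ is independent of $X_I$, so the density bound compares $(f',X_I)$ with $(f',X'_I)$. Write $\xi=6\epsilon T$ and $\delta_1=\delta(e^{5\epsilon T}-1)/\epsilon$. For every set $E$,
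$$e^{-\xi}\,\mathbb P[S'\in E]-\delta_1\le\mathbb P[S\in E]\le e^\xi\,\mathbb P[S'\in E]+\delta_1.$$

We have $\mathbb ES'=0$, and both tails of $S'$ are at most $e^{-gz^2/T}$ by Lemma 1. Now use
$$\mathbb ES=\int_0^T\big(\mathbb P[S>z]-\mathbb P[S<-z]\big)\,dz.$$
If $\xi\le1$, this gives
$$\mathbb ES\le(e^\xi-e^{-\xi})\,\mathbb E\max\{S',0\}+2T\delta_1\le3\xi\sqrt{T/g}+2T\delta_1.$$
If $\xi>1$, it gives
$$\mathbb ES\le\int_0^\infty\min\{1,e^{\xi-gz^2/T}\}\,dz+T\delta_1\le2\sqrt{\xi T/g}+T\delta_1.$$

Partition the database into at most $2n/T$ such intervals. The expected error is then at most
$$\frac{6\min\{\xi,\sqrt\xi\}}{\sqrt{gT}}+4\delta_1.$$
Since the error is also at most 1, the upper bound follows. ∎

## 5 Related Work

Transfer theorems for independent samples are due to Dwork *et al.* [6, 7]. Bassily *et al.* [2] obtained the optimal rate, and Jung *et al.* [11] gave a proof through the posterior distribution of the data, a viewpoint that we also take.

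Dwork *et al.* [6] bound the max-information of an $\epsilon$-DP mechanism by $\epsilon n$ nats for every distribution. They improve this for independent records by McDiarmid's inequality. Theorem 1(b) follows their scheme, with the coupling method of Marton [14] and Paulin [17] and the Hoeffding bounds of León and Perron [13] and Fan *et al.* [9]. In particular, the upper bound $\sqrt{\epsilon/g}$ is a direct consequence of these works. Theorem 1(a) shows that this simple bound cannot be improved from the gap alone.

Yang *et al.* [21] introduced Bayesian differential privacy, Song *et al.* [20] introduced Markov quilts, and Zhao [22] applied both to holdout reuse. Our question comes from [22], but our proofs use none of its statements. The sampling term in [22, Theorem 1] has no dependence on $g$. Such a dependence is needed even for one fixed query [13], and it appears in ours.

Kontorovich *et al.* [12] prove a transfer theorem whose error is $O(\epsilon)$ plus the *Gibbs dependence* of the data. They show that this is tight in terms of that parameter, and they apply it to Markov chains. Their additive term does not vanish with $\epsilon$, and it is of constant order on our walks. Bassily and Freund [1] allow arbitrary correlations but restrict the analyst to concentrated queries. In that model, Rapoport *et al.* [18] attack noise-addition mechanisms using a sample determined by one hidden index. In our example, every statistical query is concentrated and correlations decay geometrically. Gupta *et al.* [10] study a different problem, the private estimation of a transition matrix. We know of no earlier lower bound showing that the transfer rate deteriorates with $\rho$ at a fixed gap.

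Two earlier ideas are close to our construction. Rogers *et al.* [19] use error-correcting codes to show that approximate differential privacy does not bound max-information for non-product distributions. In our example the random walk plays the role of the code. The fact that two positions of a walk on a high-girth expander determine its middle is used by Dikstein and Hopkins [5, Section 11.3] to refute reverse hypercontractivity for such walks. We turn this rigidity into an overfitted statistical query, at the optimal rate.

## 6 Conclusion

On Markov chains, the worst-case generalization error of pure differential privacy is of order $\epsilon$ times the geometric mean of the mixing and relaxation times, until it saturates at $\min\{1,\sqrt{\epsilon/g}\}$. In the range (3), this settles up to constants how far the privacy requirement of [22] can be relaxed. Approximate differential privacy gives the same guarantee when the mixing time is well below $\ln(1/\delta)/\epsilon$, and permits constant error when it is well above. We have not determined the constant in this threshold, nor whether the factor $(g/\epsilon)^\alpha$ in Theorem 3 can be made polylogarithmic.

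## Appendix

### A.1 Establishing the Lower Bound of Theorem 3

Choose $\ell\le1/\epsilon$ and $f_1,\dots,f_\ell$ that attain $\Phi^*$. The database contains at least $n/(6\ell)$ disjoint blocks of length $3\ell$. Label the positions of one block by $1-\ell,\dots,2\ell$, and let $S=\sum_{i=1}^\ell(f_i(X_i)-\pi(f_i))$.

For $1\le a\le\ell$, define
$$\varphi_a(v,w)=\mathbb E[S\mid X_{1-a}=v,\ X_{\ell+a}=w],$$
with value zero on pairs of probability zero. By the Markov property, $\varphi_\ell$ is the conditional expectation of $\varphi_a$ given the outermost pair. Hence $\mathbb E|\varphi_a|\ge\mathbb E|\varphi_\ell|=\Phi^*$.

Independently in each block, draw a sign $\zeta$ with mean
$$\frac\epsilon4\sum_{a=1}^\ell\mathrm{sgn}\,\varphi_a(x_{1-a},x_{\ell+a}).$$
On the middle third of the block, output $f_i$ if $\zeta=1$ and $1-f_i$ if $\zeta=-1$. Output the zero function at all other positions.

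Each value of $\zeta$ has probability at least $3/8$, and one record changes this probability by at most $\epsilon/4$. So the mechanism is $\epsilon$-DP. Each block contributes
$$\mathbb E[\zeta S]=\frac\epsilon4\sum_{a=1}^\ell\mathbb E|\varphi_a|\ge\frac{\epsilon\ell\Phi^*}4$$
to $n$ times the expected error. Summing over the blocks gives expected error at least $\epsilon\Phi^*/24$. ∎

### A.2 Establishing the Upper Bound of Theorem 3

The quantity $\Phi^*$ controls a first moment for a fixed query. We need a bound that survives conditioning on the mechanism's output, so we upgrade it to an exponential moment, one scale at a time. We begin with a Chernoff bound of a standard type. Let $\ell_0=\lceil1/g\rceil$, and note that $\ell_0\le2/g\le1/\epsilon$.

**Lemma 4.** *Let $B_1<\dots<B_s$ be intervals at distance at least $\ell_0$ from one another. Let $U_j\in[0,1]$ be a function of $X_{B_j}$ with $\mathbb EU_j\le\eta$. Then $\mathbb E\exp(\frac18\sum_jU_j)\le e^{\eta s}$.*

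*Proof.* Put $v_s=1$ and $v_{j-1}=\mathbb E[e^{U_j/8}v_j\mid X_{B_{j-1}}]$, where $B_0=\emptyset$. By the Markov property, $v_0$ is the expectation we want to bound.

Write $\|v\|_*^2=(\mathbb Ev)^2+2\,\mathrm{Var}(v)$. Each conditional expectation above preserves the mean and multiplies the variance by at most $(1-g)^{2\ell_0}\le1/2$. Using $e^{U/4}\le1+U/2$ and $v^2\le2(\mathbb Ev)^2+2(v-\mathbb Ev)^2$, we get
$$\|v_{j-1}\|_*^2\le\mathbb E[e^{U_j/4}v_j^2]\le\mathbb Ev_j^2+\eta(\mathbb Ev_j)^2+\mathrm{Var}(v_j)\le(1+\eta)\|v_j\|_*^2.$$
Hence $v_0^2\le(1+\eta)^s$. ∎

**The scales.** Choose an integer $K\ge2$ such that $\Lambda=1+\ln K$ satisfies $128\Lambda\le K^\alpha$. Let $\ell_k=K^k\ell_0$, and let $h$ be the largest integer with $\ell_h\le1/\epsilon$.

Fix an output $y=(f_1,\dots,f_n)$ of positive probability. Pad it with zero functions to a length $n'\le2n$ divisible by $\ell_h$. For $0\le k\le h$, partition $\{1,\dots,n'\}$ into consecutive *level-$k$ intervals* of length $\ell_k$. An interval of level $k\ge1$ has $K$ children at level $k-1$.

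For a level-$k$ interval $I$, let $\bar I$ be $I$ extended by $\ell_k$ positions on each side. Let $I^\circ$ be $\bar I$ without its two endpoints. Define
$$S_I=\sum_{i\in I}\big(f_i(X_i)-\pi(f_i)\big),\qquad\hat S_I=\mathbb E[S_I\mid X_i,\ i\notin I^\circ].$$
Then $\hat S_I$ depends only on the quilt at the endpoints of $\bar I$, and $\mathbb E|\hat S_I|\le\Phi^*$. By the tower property and the Markov property, for $k\ge1$,
$$\hat S_I=\mathbb E\Big[\sum_{J\text{ child of }I}\hat S_J\ \Big|\ X_i,\ i\in O\Big]\tag{7}$$
for every set $O$ that contains both endpoints of $\bar I$ and is disjoint from $I^\circ$.

**Lemma 5.** *Let $z_k=(64\Lambda)^kK(\Phi^*+\ell_0)$. For every $k\le h$ and every set $\mathcal I$ of level-$k$ intervals,*
$$\mathbb E\exp\Big(\frac1{z_k}\sum_{I\in\mathcal I}|\hat S_I|\Big)\le e^{|\mathcal I|/K}.$$

*Proof.* For $k=0$, this follows from $|\hat S_I|\le\ell_0$. Assume the claim for $k-1$, and write $Z_I=|\hat S_I|/z_{k-1}$.

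Split the level-$k$ intervals into four classes according to their index modulo 4. First suppose that $\mathcal I$ lies in one class. The intervals $\bar I$, $I\in\mathcal I$, are then at distance at least $\ell_0$ from one another. Apply (7) with $O$ the complement of $\bigcup_{I\in\mathcal I}I^\circ$. Jensen's inequality and the claim for the $K|\mathcal I|$ children give
$$\mathbb E\exp\Big(\sum_{I\in\mathcal I}Z_I\Big)\le e^{|\mathcal I|}.$$
The same holds for every subset of $\mathcal I$. Expanding the product below, we get
$$\mathbb E\exp\Big(\sum_{I\in\mathcal I}(Z_I-\Lambda)_+\Big)\le\mathbb E\prod_{I\in\mathcal I}\big(1+e^{Z_I-\Lambda}\big)\le\big(1+e^{1-\Lambda}\big)^{|\mathcal I|}\le e^{|\mathcal I|/K}.\tag{8}$$

The truncated variables $U_I=\min\{Z_I/\Lambda,1\}$ have mean at most $\Phi^*/z_{k-1}\le1/K$. By Lemma 4,
$$\mathbb E\exp\Big(\frac18\sum_{I\in\mathcal I}U_I\Big)\le e^{|\mathcal I|/K}.\tag{9}$$

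We have $Z_I/(16\Lambda)\le U_I/16+(Z_I-\Lambda)_+/2$. So Cauchy–Schwarz, (8) and (9) give
$$\mathbb E\exp\Big(\frac1{16\Lambda}\sum_{I\in\mathcal I}Z_I\Big)\le e^{|\mathcal I|/K}.$$
For a general set $\mathcal I$, Hölder's inequality over the four classes gives the same bound with $64\Lambda$ in place of $16\Lambda$. ∎

**Completing the proof.** Let $\nu$ be the law of the chain given $Y=y$. As in Section 4.2, it has density $e^u\le e^{\epsilon n}$, and one record changes $u$ by at most $\epsilon$. By Jensen's inequality and Lemma 5,
$$R_k:=\mathbb E_\nu\sum_{I\text{ of level }k}|\hat S_I|\le z_k\Big(\epsilon n+\frac{2n}{K\ell_k}\Big)\le\frac{2z_kn}{\ell_k}.\tag{10}$$

Put $\Delta_I=S_I-\hat S_I$ at level 0, and $\Delta_I=\sum_{J\text{ child of }I}\hat S_J-\hat S_I$ at higher levels. These terms telescope:
$$n\cdot\mathrm{err}(y,X)=\sum_{I\text{ of level }h}\hat S_I+\sum_{k=0}^h\ \sum_{I\text{ of level }k}\Delta_I.$$

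Let $I$ have level $k$, and condition on the records outside $I^\circ$. Under the original law, $\Delta_I$ then has mean zero. Since $|I^\circ|\le3\ell_k$, the conditional probabilities under the original law and under $\nu$ differ by a factor of at most $e^{3\epsilon\ell_k}$. As $\epsilon\ell_k\le1$,
$$|\mathbb E_\nu\Delta_I|\le(e^{3\epsilon\ell_k}-1)\,\mathbb E_\nu|\Delta_I|\le20\epsilon\ell_k\,\mathbb E_\nu|\Delta_I|.$$

At level 0 we have $|\Delta_I|\le2\ell_0$. Using (10) and $1/\ell_h<K\epsilon$, we obtain
$$n\,\mathbb E_\nu[\mathrm{err}]\le R_h+80\epsilon\ell_0n+\sum_{k=1}^h20\epsilon\ell_k(R_{k-1}+R_k)\le82K(h+1)\,z_h\,\epsilon n.$$

Finally, $K^h\le g/\epsilon$, so $(h+1)(64\Lambda)^h\le(128\Lambda)^h\le(g/\epsilon)^\alpha$. Since $\ell_0\le2/g$, averaging over $y$ gives the upper bound with $C_\alpha=164K^2$. ∎
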